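# How Step Size Shapes In-Context Learning: Exact Errors and the Sharp Equivalent Degree for Transformers with MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Demir and Doğan showed how to compare a Transformer with linear attention and an MLP head, pretrained on a mixture of sources, with a noisy polynomial model. Their theorem gives no degree, no rate and no value for the in-context learning (ICL) error. It also assumes an attention covariance that the data model cannot produce. We remove this assumption and determine all three quantities. For Lipschitz activations and subcritical step sizes, we prove an asymptotically exact formula for the ICL error on each source, with a polynomial rate. For bounded input covariances and step sizes $O(d^{2-\kappa})$, the smallest degree that always gives an equivalent model is exactly $2\max\{2,\lfloor 1/\kappa\rfloor\}$. At step sizes $d^{2-o(1)}$ no finite degree suffices: on structured tasks the Transformer can reach the Bayes error while every polynomial model stays away from it. For isotropic sources and odd activations, we also obtain the error in closed form at the critical step size $\eta\asymp d^2$. This formula shows that the gradient step can help even when the tasks have no structure.

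## 1 Introduction

A pretrained Transformer can solve a new regression problem from the examples in its prompt. For linear attention without an MLP, the error of this in-context learning is known precisely in high dimensions [4, 5]. Much less is known when a nonlinear head is trained on several data sources.

Demir and Doğan [1] formulated a tractable version of this problem. The first layer of the head takes one gradient step, and the second layer is fitted by ridge regression. Their Theorem 4.12 states that the activation can be replaced by a Hermite polynomial of some finite degree plus noise, without changing the limiting ICL error. It assumes that the attention output has covariance identity plus finite rank, with equal traces across sources. Its proof further assumes that a perturbed training objective has a differentiable limit. Two questions remain:

*(i) What is the ICL error under the actual law of the attention output? (ii) Which degree is needed, and when does a finite degree exist?*

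We address both by using two features of the model. Given the demonstrations, the preactivations are exactly Gaussian in the query. In addition, a change of measure makes the trained neurons independent. Contexts and neurons can then be treated symmetrically in one resolvent, with no rank-one approximation of the gradient.

Our contributions are the following.

1. We give the ICL error on each source, with a rate and without the covariance, equal-trace or differentiability assumptions (Theorem 4.7).
2. We prove the polynomial equivalence with an explicit degree (Theorem 4.8). We show that this degree is optimal, and that no finite degree works at step sizes $d^{2-o(1)}$ (Theorem 4.9).
3. For isotropic sources and odd activations, we reduce the error to scalar equations at $\eta\asymp d^2$ (Theorem 4.10). The experiments of [1] use this scale, while its theorem excludes it.

## 2 Related Work

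**In-context learning with Transformers.** The reduced linear attention model comes from [4, 21]. Letey et al. [5] show that it treats the nonlinear part of a single-index target as noise. Gu, Xu and Zdeborová [6] study such targets with a nonlinear readout. The closest works are [1] and its predecessor [2], which has an untrained first layer. Neither identifies the degree or the error.

**Feature learning after one gradient step.** For two-layer networks on Gaussian data, the rank-one structure of the gradient is due to [7], polynomial features to [8], and a deterministic equivalent at the maximal step to [9]. A sufficient degree for Gaussian mixtures is given in [3]. Spiked inputs add a second direction to the gradient [10]. Young, Montúfar and Sonthalia [11] observe that the step changes preactivation variances, so that high Hermite terms contribute to low degrees. This effect also drives our degree threshold. Their results concern the feature matrix, and for non-decaying spectra they require a truncated activation. We treat the test error of the full activation on non-Gaussian attention outputs, and prove a matching lower bound.

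**Gaussian universality and deterministic equivalents.** The principle that high-degree components act as noise is developed in [12, 13, 14], and its limits at quadratic scaling in [18]. Test error formulas for random features appear in [15, 16], and their relation to cross-validation in [17]. We use the standard linearization and cavity methods of this literature. The contraction argument is in the spirit of [19], and the variance bound for leave-one-out estimates follows the idea of [20].

## 3 Problem formulation

### 3.1 Data model

We use the model of [1] with centered inputs. A context first draws one of $\mathcal S$ sources, with $\mathbb P(s)=\rho_s$. It then draws a task $\xi$ from a law depending on $s$. With $\theta=\xi/\|\xi\|$, its pairs are
$$x_i\sim\mathcal N(0,\Sigma_s),\qquad y_i=\phi_s\big(\theta^\top x_i/\|\Sigma_s\|^{1/2}\big)+\mathcal N(0,\Delta_s^2),\qquad i\le \ell+1.$$
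We write $(x,y)=(x_{\ell+1},y_{\ell+1})$, and $h$ for the whole context including $s$ and $y$.

### 3.2 Transformer model

Linear attention produces the matrix $xb^\top\in\mathbb R^{d\times(d+1)}$, where
$$b=(b_L,b_H)=\Big(\tfrac1\ell\textstyle\sum_{i\le\ell}y_ix_i,\ \tfrac1\ell\sum_{i\le \ell}y_i^2\Big).$$
Put $t=\mathbb E\|xb^\top\|_F^2$ and $u=xb^\top/\sqrt t$. We regard such matrices as vectors. The subscripts $L$ and $H$ denote the first $d$ columns and the last column.

A neuron is a standard Gaussian pair $\omega=(g,a)\in\mathbb R^{d\times(d+1)}\times\mathbb R$. The initialization of [1] has first-layer rows $g_i/\sqrt t$ and second-layer weights $a_i/\sqrt k$, for $i\le k$.

**Training procedure.** Let $\tilde r_j$ be the residuals of the initial network on a first batch of $n$ contexts. One gradient step of size $\eta$, as in [1], replaces $g_i$ by $g_i+a_iV(g_i)$, where
$$V(g)=\frac{\eta t}{kn}\sum_{j\le n}\tilde r_j\,\sigma'(\langle g,\tilde u_j\rangle)\,\tilde u_j .$$
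The trained preactivation is
$$z(\omega,h)=\langle g+aV(g),u\rangle=\langle\zeta,\bar x\rangle,\qquad \zeta=\Sigma_s^{1/2}(g+aV(g))b/\sqrt t,$$
where $x=\Sigma_s^{1/2}\bar x$ with $\bar x$ standard Gaussian. We write $z_0,\zeta_0$ for these quantities at $\eta=0$.

The prediction is $\hat y=k^{-1/2}\sum_iw_i\sigma(z(\omega_i,h))$. The vector $w$ minimizes the mean squared error on $n$ fresh contexts plus $\lambda\|w\|^2$.

### 3.3 Evaluating ICL performance

Let $\mathcal E_s=\mathbb E[(y-\hat y)^2\mid s]$, where only the test context is averaged. The ICL error of [1] is $\mathcal E=\mathcal S^{-1}\sum_s\mathcal E_s$.

## 4 Main results

### 4.1 Assumptions

Let $\mathbb P_0$ be the law obtained by setting $\tilde r_j=\tilde y_j$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|_{L^q(\mathbb P_0)}\le C_{q,\varepsilon}d^\varepsilon Y$ for all $q$ and all $\varepsilon>0$. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. Throughout, $Z\sim\mathcal N(0,1)$.

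**Assumption 4.1 (Proportional limit).** The ratios $\ell/d$, $n/d^2$ and $k/n$ have positive finite limits, and $n\lambda$ is bounded away from zero.

**Assumption 4.2 (Sources).** The numbers $\mathcal S$, $\rho_s>0$ and $\Delta_s>0$ are fixed, and $\operatorname{Tr}\Sigma_s\asymp d$.

**Assumption 4.3 (Target and activation).** The functions $\phi_s$ and $\sigma$ are fixed and Lipschitz. In particular, ReLU is allowed.

**Assumption 4.4 (Small parameter).** There are $c>0$, $\delta\le d^{-c}$ and $r_s\asymp1$ such that:

- (a) $\|\Sigma_s\|\le Cd\delta^2$;
- (b) $\operatorname{Tr}(\Sigma_s)\|b\|^2/t=r_s^2+O_\prec(\delta)$ on source $s$;
- (c) $\|\zeta-\zeta_0\|\prec\delta$.

The next lemma verifies these conditions from the model parameters.

**Lemma 4.5 (Size of $\delta$).** *Suppose each source is of one of two kinds:*

- *$\Sigma_s\propto I$, with any task law;*
- *$\Sigma_s$ is arbitrary, and $\xi\sim\mathcal N(0,\Sigma_\xi)$ with $\|\Sigma_\xi\|\le C\operatorname{Tr}(\Sigma_\xi)/d$.*

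*Let $\varsigma=\max_s\|\Sigma_s\|$ and*
$$\delta=\sqrt{\varsigma/d}+\eta\varsigma/d^2 .$$
*If $\delta\le d^{-c}$, then Assumption 4.4 holds.*

*Proof.* See Appendix A. ∎

By contrast, the covariance assumption of [1] forces $t\ge d(d+1)$. In the data model $t\le Cd(1+\varsigma)$, which is $O(d^{3/2})$ under the input assumption of [1]. Rescaling does not repair this. Already for $\Sigma_s=I$, the $d$ coordinates of $u_H$ carry a constant fraction of the variance.

### 4.2 Exact ICL error

The residuals $\tilde r_j$ couple all neurons. The label noise lets us remove this coupling at any step size.

**Lemma 4.6 (Decoupling).** *An event whose probability tends to one under $\mathbb P_0$ also has probability tending to one under the true law.*

*Proof.* The initial outputs shift the label noise by a vector of bounded norm. See Appendix A. ∎

Let $\mathcal V=\mathcal X\sqcup\Omega$ be the union of the spaces of contexts and neurons. Equip it with the measure $\mathsf m$ that is $n$ times the training law on $\mathcal X$ and $k$ times the Gaussian law on $\Omega$. Set $y=0$ on $\Omega$. Define
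$$A(h,\omega)=-A(\omega,h)=\sigma(z(\omega,h))/\sqrt{kn\lambda},$$
and $A=0$ on pairs from the same side. Write $A_v=A(\cdot,v)$, and let $\mathcal A$ be the associated skew operator on $L^2(\mathsf m)$.

Let $K=(1+\max_s\mathbb E\sigma(r_sZ)^2)/(\lambda\min\{n,k\})$. We reset $A(v,v')$ to zero if $|A(v,v')|>1$, or if $\|A_v\|^2$ or $\|A_{v'}\|^2$ exceeds $K$. This affects a negligible set. For $D:\mathcal V\to[1,2]$, consider
$$\chi(v)=D(v)+\langle A_v,(\chi+\mathcal A)^{-1}A_v\rangle. \tag{1}$$

**Theorem 4.7 (Exact ICL error).** *Under Assumptions 4.1–4.4, equation (1) has a unique solution $\chi\ge1$. For $D\equiv1$, put*
$$\mathcal G=(\chi+\mathcal A)^{-1},\quad \bar\beta=\chi\,\mathcal Gy,\quad (\mathcal Pf)(v)=\int(\mathcal GA_v)^2f\,d\mathsf m,\quad e=\sum_{j\ge0}\mathcal P^j(\bar\beta^2).$$
*For every $\varepsilon>0$, with probability tending to one,*
$$\big|\mathcal E_s-\mathbb E[e(h)\mid s]\big|\le d^\varepsilon\delta^{1/4}\qquad\text{for all }s.$$

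*Proof.* A cavity argument gives the training objective. A leave-one-out argument identifies the ICL error with its derivative in $D$. See Appendices B and C. ∎

The formula is deterministic given $V$. To interpret it, let $Tw(h)=\mathbb E_\omega[w(\omega)\sigma(z)]$ and $\Lambda(D)=\langle y,(\chi+\mathcal A)^{-1}y\rangle$. Up to the truncation, block inversion gives
$$\frac{\Lambda(D)}n=\min_w\Big\{\mathbb E_h\frac{(y-Tw)^2}{\chi}+\lambda\,\mathbb E_\omega[\chi w^2]\Big\}. \tag{2}$$
On contexts, $\bar\beta$ is the residual of this population problem. Finite data therefore reweight the training mixture by $1/\chi$. The terms with $j\ge1$ in $e$ give the additional error from sampling contexts and neurons.

### 4.3 Asymptotic equivalence

Let $P_s$ be the projection of $\sigma$ onto polynomials of degree at most $p$ in $L^2(\mathcal N(0,r_s^2))$. The polynomial model keeps the trained first layer and replaces $\sigma(z)$ by $P_s(z)+c_s^*\epsilon$. Here $\epsilon$ is independent standard Gaussian noise and $c_s^{*2}=\mathbb E(\sigma-P_s)(r_sZ)^2$. Its second layer is trained separately, and its errors are denoted $\hat{\mathcal E}_{s,p}$ and $\hat{\mathcal E}_p$. With equal traces one may take $r_s=1$, which gives the model of [1].

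**Theorem 4.8 (Equivalent polynomial model).** *Suppose Assumptions 4.1–4.4 hold. Let $m=\lfloor p/2\rfloor$ and suppose $\delta^{2m+2}\le d^{-c}\lambda$ for some $c>0$. For every $\varepsilon>0$, with probability tending to one,*
$$|\mathcal E_s-\hat{\mathcal E}_{s,p}|\le d^\varepsilon\big(\delta+\delta^{2m+2}/\lambda\big)^{1/4}\qquad\text{for all }s.$$
*In particular, in the setting of Lemma 4.5 with $\varsigma=O(1)$ and $\eta=O(d^{2-\kappa})$, $\kappa>0$, the two models are equivalent whenever*
$$p\ge p^\star(\kappa):=2\max\{2,\lfloor1/\kappa\rfloor\}.$$

*Proof.* The kernel $(\sigma-P_s)(z)$ has operator norm $O_\prec(\delta^{m+1})$, so it enters (1) only through its variance. See Appendix D. ∎

For spikes up to the size $\varsigma=O(\sqrt d)$ allowed in [1], with $\eta\varsigma=O(d^{2-\kappa})$, the same bound gives the degree $2\max\{4,\lfloor1/\kappa\rfloor\}$.

**Theorem 4.9 (Sharpness).**

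*(i) For every $\kappa>0$ there is a mixture with $\Sigma_s\propto I$ and $r_s=1$, and a step size $\eta=O(d^{2-\kappa})$, with the following property. For the softplus activation and $\lambda=1/n$, there is $c>0$ such that, with probability tending to one,*
$$\hat{\mathcal E}_p\ge\mathcal E+c\qquad\text{for all }p<p^\star(\kappa).$$

*(ii) Take one source with $\Sigma=I$ and $\xi\sim\mathcal N(0,I+d^2\gamma\gamma^\top)$, where $\|\gamma\|=1$. Let $\sigma=\tanh$, and let $\phi$ be odd and nonlinear with $\mathbb E[Z\phi(Z)]\ne0$. Suppose $\eta=d^{2-o(1)}$, $\eta=O(d^2)$ and $\lambda\le1/d$. Then*
$$\mathbb E[\mathcal E\mid\text{first layer}]\le\big(1+\tfrac1{n\lambda}\big)^2\Delta^2+o_P(1),\qquad \hat{\mathcal E}_p\ge\Delta^2+\|\phi_{>p}\|^2_{L^2},$$
*where $\phi_{>p}\neq0$ is the Hermite tail of $\phi$.*

*Proof.* See Appendix E. ∎

For $\lambda=1/d$, part (ii) says that the Transformer attains the Bayes error $\Delta^2$ and that no polynomial model does. This includes $\eta=d^2/\log d$, which satisfies both step size conditions of [1].

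A rank-one update would suggest the cutoff $\lfloor1/\kappa\rfloor$, as in [8]. The degree doubles because the step also rescales the column $g_H$ of each neuron. The $j$-th power of the resulting change in variance involves the Hermite coefficient of order $2j$. The minimum degree four comes from fluctuations of $\|g_H\|$, which are present without any training.

### 4.4 Feature learning with data mixing

We now take $\Sigma_s=I$ and $\xi\sim\mathcal N(0,I)$, with arbitrary targets and noise levels. Put $\alpha=n/d^2$, $\lambda_0=n\lambda$ and $\bar\eta=\eta/k$. Define
$$c_s=\mathbb E[Z\phi_s(Z)],\qquad M_s=\mathbb E\phi_s(Z)^2+\Delta_s^2,\qquad \bar t=\textstyle\sum_s\rho_s(c_s^2+M_sd/\ell+M_s^2),$$
$$l_s=(c_s^2+M_sd/\ell)/\bar t,\qquad \pi_s=M_s^2/\bar t,\qquad r_s^2=l_s+\pi_s,$$
$$\mu_s=\mathbb E\sigma'(r_sZ),\qquad \nu_s^2=\mathbb E\sigma(r_sZ)^2-\mu_s^2r_s^2.$$
The gradient step enters through
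$$q_0=\bar\eta\sqrt{\bar t}\sum_s\rho_s\mu_sc_s^2,\quad q_L=q_0^2+\frac{\bar\eta^2\bar t^2}{\alpha}\sum_s\rho_s\mu_s^2M_sl_s,\quad q_H=\frac{\bar\eta^2\bar t^2}{\alpha}\sum_s\rho_s\mu_s^2M_s\pi_s .$$
For $D\in[1,2]^{\mathcal S}$, let $(\chi_s)_s$ and $\lambda_*$ be the unique positive solution of
$$\chi_s=D_s+\frac{\nu_s^2}{\lambda_*}+\frac{\mu_s^2l_s}{\lambda_*+L},\qquad \lambda_*=\lambda_0+\frac{n\lambda_*}{k}\sum_s\rho_s\Big(1-\frac{D_s}{\chi_s}\Big), \tag{3}$$
where $L=\alpha\sum_s\rho_s\mu_s^2l_s/\chi_s$. Finally, let
$$\Psi(D)=\sum_s\frac{\rho_sM_s}{\chi_s}-\frac{\alpha\big(\sum_s\rho_s\mu_sc_s^2/\chi_s\big)^2}{\bar t\,(\lambda_*+L)}\left[1+\frac{\lambda_*q_0^2}{L(1+q_L+q_H)+\lambda_*(1+q_H)}\right].$$

**Theorem 4.10 (Closed form at the critical step size).** *In this setting, suppose Assumptions 4.1–4.3 hold and that $\lambda_0$ and $\bar\eta$ have finite limits. Let $\sigma$ be odd and smooth with bounded derivatives, and let $\lim\mu_s\ne0$ for all $s$. Then*
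$$\mathcal E_s=-\frac{\chi_s^2}{\rho_s}\,\frac{\partial\Psi}{\partial D_s}\Big|_{D=\mathbf 1}+o_P(1).$$
*Moreover, for any $\eta\le d^{5/2-c}$, Assumption 4.4 holds with $\delta=d^{-1/2}+\eta d^{-5/2}$.*

*Proof.* See Appendix F. ∎

For these sources, Theorems 4.7 and 4.8 therefore extend beyond the scale $d^2$. For one source and large $\lambda_0$, expanding the formula gives the limiting error
$$M-\frac{2\alpha\mu^2c^4}{\bar t\lambda_0}\Big(1+\frac{q_0^2}{1+q_H}\Big)+O(\lambda_0^{-2}).$$
If $c\neq0$ and $\lambda_0$ is large enough, a critical step thus strictly lowers the error, although the tasks are isotropic. This qualifies the conclusion, drawn from simulations in [1], that feature learning requires structured tasks.

## 5 Conclusion

We determined the ICL error of the Transformer of [1] and the degree of its polynomial equivalent, under the actual law of the attention output. The results require centered inputs, positive label noise and $n\lambda$ bounded away from zero. The degree $p^\star$ is optimal in the worst case, and particular models may need less. For structured tasks at $\eta\asymp d^2$ we show that polynomial equivalence can fail, but we do not give a general formula for the error there.

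# Deferred proofs

Appendix A treats the attention output. Appendices B and C prove the error formula, D the equivalence, E its sharpness, and F the closed form.

## Notation

Let $N=n+k$ and $\varrho=\delta^{1/2}$. Assumption 4.4(a) gives $\delta\gtrsim d^{-1/2}$. The set of contexts from source $s$ is $\mathcal X_s$, with indicator $1_s$. The sets $\mathcal X_s$ and $\Omega$ are called *cells*. Primes on random variables denote independent copies.

The relation $\prec$ is preserved by products, conditional expectations and maxima of polynomially many terms. If $X\prec Y$, then $\{|X|>d^\varepsilon Y\}$ has negligible probability.

We use four standard inequalities, for $2\le q<\infty$.

- **Gaussian Poincaré.** For a function of a standard Gaussian vector, $\|F-\mathbb EF\|_q\le C_q\|\,|\nabla F|\,\|_q$.
- **Marcinkiewicz–Zygmund.** A sum of $n$ independent centered Hilbert space vectors, each of norm $O_\prec(Y)$, has norm $O_\prec(\sqrt nY)$.
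- **Burkholder and Stein.** If $Q$ is a function of independent variables and $Q^{(i)}$ does not depend on the $i$-th, then $\|Q-\mathbb EQ\|_q\le C_q\|(\sum_i(Q-Q^{(i)})^2)^{1/2}\|_q$.
- **Matrix Rosenthal.** For i.i.d. vectors of polynomial dimension with $\|u_j\|\prec1$, we have $\|n^{-1}\sum_ju_j\otimes u_j\|\prec\|\mathbb E\,u\otimes u\|+1/n$.

## A The attention output

**Proof of Lemma 4.5.** Fix a source and put $\vartheta=\Sigma_s^{1/2}\theta/\|\Sigma_s\|^{1/2}$. The functions $M(\vartheta)=\mathbb E[y^2\mid\theta]\ge\Delta_s^2$ and $j(\vartheta)=\mathbb E[y\bar x\mid\theta]$ are Lipschitz on the unit ball. Moreover, $j(\vartheta)$ is a bounded multiple of $\vartheta$. The components of the $\bar x_i$ orthogonal to $\vartheta$ are independent of the labels. Hence
$$b_H=M(\vartheta)+O_\prec(d^{-1/2}),\qquad b_L=\Sigma_s^{1/2}\big(j(\vartheta)+\sqrt{M(\vartheta)/\ell}\,\gamma+O_\prec(d^{-1/2})\big), \tag{S1}$$
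where $\gamma$ is standard Gaussian and independent of $\theta$.

If $\Sigma_s\propto I$, then $M$ and $\|j\|$ are constants. So $\|b\|$ equals a constant up to $O_\prec(d^{-1/2})$.

For the second kind of source, project $\xi/\sqrt{\operatorname{Tr}\Sigma_\xi}$ onto the unit ball. The result is within $O_\prec(d^{-1/2})$ of $\theta$, and it is a $Cd^{-1/2}$-Lipschitz function of a standard Gaussian vector. By (S1) and Poincaré, $\|b\|$ equals a constant up to $O_\prec(\sqrt{\varsigma/d})$. This constant is of order one, because $\mathbb E\|\Sigma_s^{1/2}j\|^2\le C\,\mathbb E\,\theta^\top\Sigma_s\theta=O(1)$.

This proves $t\asymp d$ and (b), and (a) is immediate. Since $\|\mathbb E\,u\otimes u\|\le C\varsigma/d$, the matrix Rosenthal inequality gives $\|V(g)\|\prec(\eta/d)\sqrt{\varsigma/d}$. Finally,
$$\|\zeta-\zeta_0\|\le|a|\,\|V(g)\|\,\|b\|\sqrt{\varsigma/t}, \tag{S2}$$
which gives (c). ∎

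**Proof of Lemma 4.6.** The initial outputs are $\hat y_j=k^{-1}\sum_ia_i\sigma(\langle g_i,\tilde u_j\rangle)$, so $\mathbb E\sum_j\hat y_j^2=O(n/k)$. Condition on everything except the noise in the query labels of the first batch. Under both laws, $\tilde r$ is then Gaussian with the same diagonal covariance, and the means differ by $\hat y$.

On $\{\sum_j\hat y_j^2/\Delta_{s_j}^2\le R\}$, the likelihood ratio has conditional second moment at most $e^R$. Thus every event $B$ satisfies
$$\mathbb P(B)\le C/R+e^{R/2}\,\mathbb P_0(B)^{1/2}.$$
Let $d\to\infty$ and then $R\to\infty$. ∎

From now on we work under $\mathbb P_0$ and condition on the first batch. Any finite list of $\prec$ bounds survives this conditioning on a set of batches whose probability tends to one. Indeed, by Markov's inequality we may require $\mathbb E[|X/Y|^{q_d}\mid\text{batch}]\le d$, with $q_d\to\infty$ slowly.

Given $(s,b)$, the vector $\zeta_0$ is centered Gaussian with covariance $\|b\|^2\Sigma_s/t$. This matrix has trace $r_s^2+O_\prec(\delta)$, operator norm $O_\prec(\delta^2)$ and Frobenius norm $O_\prec(\delta)$. For two independent neurons and one context, it follows that
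$$\|\zeta\|^2,\ \|\zeta_0\|^2,\ \|u\|^2=r_s^2+O_\prec(\delta),\qquad \langle\zeta,\zeta'\rangle,\ \langle\zeta_0,\zeta_0'\rangle\prec\delta. \tag{S3}$$

**Lemma A.1.** *Let $F_s$ be locally Lipschitz functions that, together with their derivatives, have uniform polynomial growth. Let $F_h$ and $F_\omega$ be the sections of the kernel $F_s(z(\omega,h))$, viewed in $L^2$ of the probability laws. For every 1-Lipschitz functional $\Phi$,*
$$\Phi(F_h)-\mathbb E[\Phi(F_h)\mid s,b]\prec\delta,\qquad \Phi(F_\omega)-\mathbb E\Phi(F_\omega)\prec\delta.$$
*If $\mathbb EF_s(r_sZ)=0$ for all $s$, then $\langle f,F_v\rangle\prec\delta\|f\|$ for every deterministic $f$, on either side.*

*Proof.* Replacing $z$ by $z_0$ moves each section by $O_\prec(\delta)$, so we may take $\eta=0$. The gradient of $\Phi(F_h)$ in $\bar x$ has norm at most
$$\sup_{\|o\|=1}\|F_s'(z_0)\langle\zeta_0,o\rangle\|_{L^2(\omega)}\prec\delta,$$
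by Hölder's inequality. The gradient of $\Phi(F_\omega)$ in $g$ satisfies the same bound, with $\langle u,o\rangle$ in place of $\langle\zeta_0,o\rangle$. Poincaré gives the first claim.

The means of the two sections are $\omega\mapsto\mathbb E_ZF_s(\|\zeta_0\|Z)$ and $h\mapsto\mathbb E_ZF_s(\|u\|Z)$. In the centered case both are $O_\prec(\delta)$ by (S3). This gives the second claim. ∎

Applied to $\sigma^2-\mathbb E\sigma(r_sZ)^2$, the lemma shows that the truncation of $A$ affects a negligible set. The fitted weights have polynomially bounded moments, so its effect on $\mathcal E_s$ is also negligible with probability tending to one.

Let $A^0$ be the skew kernel with $A^0(h,\omega)=\mathbb E\sigma(r_sZ)/\sqrt{kn\lambda}$, and let $A^\circ=A-A^0$. For independent points $v,v'$, Lemma A.1 gives
$$A(v,v')\prec N^{-1/2},\qquad \langle A_v^\circ,A_{v'}^\circ\rangle\prec\varrho^2. \tag{S4}$$
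Appendices B and C use only (S4), the truncation bounds, $y\prec1$, and the fact that $A^0=O(N^{-1/2})$ is constant on products of cells.

## B The self-consistent equation

Let $J$ equal $1$ on $\mathcal X$ and $-1$ on $\Omega$. For $\chi\ge1$, the operator $\mathcal G=(\chi+\mathcal A)^{-1}$ satisfies
$$\|\mathcal G\|\le1,\qquad\mathcal G^*=J\mathcal GJ,\qquad\langle f,\mathcal Gf\rangle=\|\chi^{1/2}\mathcal Gf\|^2.$$
Its block-diagonal part is $(\chi+\mathcal A^*\chi^{-1}\mathcal A)^{-1}$. Write $\Gamma[\chi](v)=\langle A_v,\mathcal GA_v\rangle\in[0,K]$.

**Lemma B.1 (Stability).** *Equation (1) has a unique solution $\chi\geq1$. Suppose $\tilde\chi:\mathcal V\to[1,C]$ satisfies (1) up to $\tau$ outside a set $B$ of negligible measure. Then, up to negligible terms,*
$$|\tilde\chi-\chi|\le C'\tau\ \text{ outside }B,\qquad |\Lambda(D)-\langle y,(\tilde\chi+\mathcal A)^{-1}y\rangle|\le C'N\tau.$$

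*Proof.* If $\chi$ changes pointwise by a factor in $[1/c,c]$, so does the quadratic form $\chi+\mathcal A^*\chi^{-1}\mathcal A$, and hence so does $\Gamma$. The map $\log\Gamma\mapsto\log(D+\Gamma)$ has slope at most $K/(1+K)$. Therefore $\chi\mapsto D+\Gamma[\chi]$ is a strict contraction for the metric $\|\log\chi-\log\tilde\chi\|_\infty$. This proves existence, uniqueness and the case $B=\emptyset$.

In general, reset $\tilde\chi=\chi$ on $B$. The identity $\chi\mathcal Gf=f-\mathcal A\mathcal Gf$ gives $|\mathcal Gf|\le|f|+\sqrt K\|f\|$ pointwise, and likewise for $\mathcal G^*$. By the resolvent identity, the reset changes $\langle f,\mathcal Gf\rangle$ by at most $C\int_B(f^2+K\|f\|^2)\,d\mathsf m$. This is negligible for $f=y$, and uniformly so for $f=A_v$. ∎

**Lemma B.2 (Derivative).** *Let $\chi$ solve (1) with $D=1$. For small $\tau>0$,*
$$\Lambda(1)-\Lambda(1+\tau\chi^21_s)=\tau\int_{\mathcal X_s}e\,d\mathsf m+O(\tau^2N).$$

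*Proof.* We have $\mathcal P\chi=\Gamma[\chi]=\chi-1\le\frac K{1+K}\chi$. So $\sum_j\mathcal P^j$ is bounded on $L^\infty$. Also,
$$\chi(v')(\mathcal GA_v)(v')=A(v',v)+\langle A_{v'},\mathcal GA_v\rangle,$$
and the square of this expression is symmetric in $(v,v')$. Hence $\mathcal P$ is symmetric with respect to $\chi^{-2}\mathsf m$.

By Lemma B.1, the change $\dot\chi$ in the solution is uniformly $O(\tau)$. Expanding the resolvent and using $\mathcal G^*=J\mathcal GJ$ gives
$$J\dot\chi=\tau\chi^21_s+\mathcal P(J\dot\chi)+O(\tau^2),$$
$$\Lambda(1)-\Lambda(1+\tau\chi^21_s)=\int J\dot\chi\,\bar\beta^2\chi^{-2}\,d\mathsf m+O(\tau^2N).$$
Solve the first equation and substitute it into the second. By symmetry, $\sum_j\mathcal P^j$ can then be moved onto $\bar\beta^2$. ∎

## C Exact ICL error

List the training contexts and the neurons as independent points $v_1,\dots,v_N$. For a function $f$, put $\mathbf f=(f(v_i))_i$. Define
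$$\mathbf A=(A(v_i,v_j))_{ij},\qquad \mathbf a_v=(A(v_i,v))_i,\qquad G=(\operatorname{diag}D(v_i)+\mathbf A)^{-1},$$
$$X=G\mathbf f,\qquad Q_f=\mathbf f^\top G\mathbf f,\qquad \beta_f(v)=f(v)+\mathbf a_v^\top G\mathbf f,\qquad\Theta(v,v')=\beta_{A_{v'}}(v).$$
Then $\|G\|\le1$ and $|\Theta(v,v')|=|\Theta(v',v)|$. For $D=1$ and $f=y$, the neuron coordinates of $X$ are $\sqrt{n\lambda}$ times the fitted second layer. Thus $\beta_y(h)$ is the test residual.

A superscript $(i)$ means that $v_i$ is deleted. For $f$ supported on one side, Schur complements give
$$1/G_{ii}=D(v_i)+\Theta^{(i)}(v_i,v_i),\qquad X_i=G_{ii}\beta_f^{(i)}(v_i), \tag{S5}$$
$$\beta_f(v)=\beta_f^{(i)}(v)-\Theta^{(i)}(v,v_i)X_i,\qquad Q_f-Q_f^{(i)}=\pm X_i\beta_f^{(i)}(v_i). \tag{S6}$$
The estimates below remain valid when a bounded number of points is added or deleted.

**Lemma C.1 (Delocalization).** *Let $v$ be a fresh point, independent of the sample and of a random vector $\mathbf o$ with $\|\mathbf o\|\prec1$. Then $\mathbf a_v^\top G\mathbf o\prec\varrho$. In particular, for independent fresh points,*
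$$\Theta(v,v')\prec\varrho,\qquad\beta_y(v)\prec\varrho\sqrt N.$$

*Proof.* By (S4) and Marcinkiewicz–Zygmund, $\langle\mathbf a_v^\circ,\mathbf a_{v'}^\circ\rangle\prec\varrho^2$ for distinct points, whether fresh or in the sample. Cauchy–Schwarz for tensor powers gives, for integers $q$,
$$\mathbb E_v\langle\mathbf a_v^\circ,G\mathbf o\rangle^{2q}\le\|\mathbf o\|^{2q}\big(\mathbb E_{v,v'}\langle\mathbf a_v^\circ,\mathbf a_{v'}^\circ\rangle^{2q}\big)^{1/2}.$$
This bounds the centered part by $O_\prec(\varrho)$.

Let $I$ index the sample points in the cell of $v$. Then $|I|\asymp N$ outside a negligible event, and
$$|I|\,\mathbf a_v^0=\mathbf A\mathbf 1_I-\sum_{i\in I}\mathbf a_{v_i}^\circ.$$
We have $\|G^\top\mathbf A\|\le3$, and the last sum has squared norm $O_\prec(N+N^2\varrho^2)$. Hence $\|G^\top\mathbf a_v^0\|\prec\varrho$. ∎

**Lemma C.2 (Training objective).** *Uniformly in deterministic $D$,*
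$$1/G_{ii}-\chi(v_i)\prec\varrho,\qquad Q_y-\Lambda(D)\prec N\varrho.$$

*Proof.* By (S6), $\sum_i(Q_f-Q_f^{(i)})^2\le\|\mathbf f\|^2\max_i\beta_f^{(i)}(v_i)^2$. Lemma C.1 and the Burkholder–Stein bound give
$$Q_y-\mathbb EQ_y\prec N\varrho,\qquad Q_{A_v}-\mathbb E[Q_{A_v}\mid v]\prec\varrho.$$
Define $\chi_N(v)=D(v)+\mathbb E[Q_{A_v}\mid v]\in[1,2+K]$. Then (S5) and (S6) imply $1/G_{ii}-\chi_N(v_i)\prec\varrho$.

Now fix $f$. Let $\bar X(v)=\mathbb E[X_i\mid v_i=v]$, where $i$ is any index on the side of $v$. Then
$$\mathbb E\beta_f=f-\mathcal A\bar X,\qquad\mathbb EQ_f=\langle f,\bar X\rangle.$$
Taking expectations in (S5) and (S6) yields
$$\big(f-(\chi_N+\mathcal A)\bar X\big)(v)=\mathbb E\big[(G_{ii}^{-1}-\chi_N(v_i))X_i\mid v_i=v\big]-\mathbb E\big[\Theta^{(i)}(v,v_i)X_i\big].$$
By Jensen's inequality and exchangeability, each term has squared $L^2(\mathsf m)$ norm at most $\mathbb E\sum_iY_i^2X_i^2$, with $\max_i|Y_i|\prec\varrho$. Therefore
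$$\big|\mathbb EQ_f-\langle f,(\chi_N+\mathcal A)^{-1}f\rangle\big|\prec\varrho\,\|f\|\,(\mathbb E\|\mathbf f\|^4)^{1/4}.$$

For $f=A_v$ we have $\mathbb E\|\mathbf f\|^4\le K^2+K$ at every $v$. So $\chi_N$ satisfies (1) uniformly up to $O_\prec(\varrho)$. Apply Lemma B.1, and then take $f=y$. ∎

**Lemma C.3 (Leave-one-out).** *For $D=1$ and $f=y$,*
$$\Big\|\rho_s\mathcal E_s-\frac1n\sum_{v_i\in\mathcal X_s}X_i^2/G_{ii}^2\Big\|_{L^2}\prec\varrho.$$

*Proof.* For context indices $i\ne j$, put
$$T_i=1_s(v_i)\beta_y^{(i)}(v_i)^2=1_s(v_i)X_i^2/G_{ii}^2,\qquad T_i^{(j)}=1_s(v_i)\beta_y^{(ij)}(v_i)^2.$$
The $2\times2$ Schur formula gives
$$X_i=G_{ii}\beta_y^{(ij)}(v_i)+G_{ij}\beta_y^{(ij)}(v_j),$$
and the inverse of this block of $G$ has entries $O_\prec(1)$. Hence $|T_i-T_i^{(j)}|\le Y|G_{ij}|(X_i^2+X_j^2)$ with a common $Y\prec1$.

Rows and columns of $G$ have norm at most one. Also, $\sum_iX_i^4\le\|\mathbf y\|^2\max_iX_i^2\prec N^2\varrho^2$. Averaging over $i$ and $j$ gives
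$$\mathbb E(T_i-T_i^{(j)})^2\prec\varrho^2,\qquad \mathbb ET_i^2\prec N\varrho^2. \tag{S7}$$

Let a bar denote centering with respect to $v_i$ for $T_i$ and $T_i^{(j)}$. Integrating out $v_i$ or $v_j$ shows that
$$\mathbb E[\bar T_i\bar T_j]=\mathbb E\big[(\bar T_i-\bar T_i^{(j)})(\bar T_j-\bar T_j^{(i)})\big].$$
By (S7), $n^{-1}\sum_i\bar T_i$ has $L^2$ norm $O_\prec(\varrho)$.

Finally, $\mathbb E_{v_i}T_i$ is $\rho_s$ times the error of the model trained without $v_i$. Applying (S7) with one extra context shows that it is within $O_\prec(\varrho)$ of $\rho_s\mathcal E_s$ in $L^2$. ∎

**Proof of Theorem 4.7.** Let $\chi$ be the solution for $D=1$. Let $\tilde\chi$ be bounded, deterministic and within $\tau$ of $\chi$ outside a negligible set. Put $D_\tau=1+\tau\tilde\chi^21_s$. The resolvent expansion gives
$$Q_y(1)-Q_y(D_\tau)=\tau\sum_{v_i\in\mathcal X_s}\tilde\chi(v_i)^2X_i^2+O(\tau^2\|\mathbf y\|^2).$$
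By Lemmas C.2 and C.3,
$$\rho_s\mathcal E_s=\frac{\Lambda(1)-\Lambda(D_\tau)}{n\tau}+O_{L^1}\big(\tau+d^\varepsilon\varrho/\tau\big). \tag{S8}$$
Take $\tilde\chi=\chi$ and $\tau=\varrho^{1/2}$. Lemma B.2, Markov's inequality and Lemma 4.6 finish the proof. ∎

## D Equivalent polynomial model

Let $\psi=\sigma-P_s$ on source $s$, and let $T_\psi w(h)=\mathbb E_\omega[w\psi(z)]$.

**Lemma D.1 (Hermite remainder).** *If $p\ge2m$, then*
$$\sup_{\|w\|_{L^2}=1}\mathbb E[(T_\psi w)^2\mid s,b]\prec\delta^{2m+2}.$$

*Proof.* Fix $(s,b)$. We may discard neurons for which $\|\zeta-\zeta_0\|$ or $|\|\zeta\|^2-r_s^2|$ exceeds $d^\varepsilon\delta$, since they contribute a negligible Hilbert–Schmidt norm. Define
$$\psi_q(\upsilon)=\partial_o^q\,\mathbb E\psi(o+\sqrt\upsilon Z)\big|_{o=0}.$$
The Hermite expansion in $\bar x$ gives
$$\mathbb E[(T_\psi w)^2\mid s,b]=\sum_{q\ge0}\frac1{q!}\big\|\mathbb E_\omega[w\,\psi_q(\|\zeta\|^2)\,\zeta^{\otimes q}]\big\|^2. \tag{S9}$$

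*High degrees.* The terms with $q\ge j$ form a quadratic form in $w$. By Cauchy–Schwarz its kernel is bounded by $C|\langle\zeta,\zeta'\rangle|^{j}$. By (S3), these terms contribute $O_\prec(\delta^{j})$. We use this with $j=2m+2$.

*Coefficients.* The heat equation gives $\psi_q'=\psi_{q+2}/2$. Moreover, $\psi_q(r_s^2)=0$ for $q\le2m$. Taylor's formula therefore gives
$$|\psi_q(\|\zeta\|^2)|\le C(d^\varepsilon\delta)^{m+1-\lceil q/2\rceil},\qquad q\le2m+1.$$

*Tensors.* It remains to show that, for each fixed $q$,
$$\sup_{\|w\|=1}\|\mathbb E_\omega[w\,\zeta^{\otimes q}]\|\prec\delta^{\lceil q/2\rceil}. \tag{S10}$$
The squared norm is $\mathbb E[ww'\langle\zeta,\zeta'\rangle^q]\prec\delta^q$, which settles even $q$.

For odd $q$, expand $\zeta=\zeta_0+(\zeta-\zeta_0)$. By the same argument, a term with $j\ge1$ factors $\zeta-\zeta_0$ has squared norm $O_\prec(\delta^{q-j}\delta^{2j})$, which is $O_\prec(\delta^{q+1})$.

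For the remaining term, let $B$ be a symmetric tensor of unit norm with slices $B_i$. The polynomial $\langle B,\zeta_0^{\otimes q}\rangle$ is odd, so it has mean zero. Poincaré and the dual form of the even case give
$$\mathbb E\langle B,\zeta_0^{\otimes q}\rangle^2\le q^2\|\operatorname{Cov}\zeta_0\|\sum_i\mathbb E\langle B_i,\zeta_0^{\otimes(q-1)}\rangle^2\prec\delta^2\delta^{q-1}.$$
This proves (S10). ∎

**Proof of Theorem 4.8.**

*The noise as a kernel.* Attach an independent $\gamma_v\sim\mathcal N(0,I_{n_*})$ to each point, and set $\epsilon(h,\omega)=\langle\gamma_h,\gamma_\omega\rangle/\sqrt{n_*}$. Fix $d$ and let $n_*\to\infty$. Given the neurons, the noise vectors of the contexts are i.i.d. Gaussian with covariance tending to $I_k$. Under the natural coupling, the ICL error thus converges in probability to $\hat{\mathcal E}_{s,p}$.

The kernels $\epsilon$, $P_s(z)\epsilon$ and $\epsilon^2-1$ have operator norms tending to zero, because the inner product of two independent sections tends to zero in $L^2$. Choose $n_*$ so large that all these errors are negligible. By Lemma A.1, the resulting kernel $\hat A$ satisfies (S4), and its truncation is negligible. So (S8) applies to both models.

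*Comparison of the equations.* Put $\tau_p=\delta^{m+1}/\sqrt\lambda$. Lemma D.1 gives $\|\mathcal A-\hat{\mathcal A}\|\prec\tau_p$. Let $\chi$ solve (1) for $A$ and some $D$. Write
$$(\chi+\mathcal A^*\chi^{-1}\mathcal A)^{-1}=\chi^{-1}-\mathcal K.$$
Then $0\preceq\mathcal K\preceq1$ and $\operatorname{Tr}\mathcal K\le\|\mathcal A\|_{HS}^2\le KN$. Consequently,
$$|\hat\Gamma[\chi](v)-\Gamma[\chi](v)|\le\Big|\int\frac{\hat A_v^2-A_v^2}{\chi}\,d\mathsf m\Big|+C\|\mathcal K^{1/2}(A_v-\hat A_v)\|+O_\prec(\tau_p).$$

The integral is $O_\prec(\delta)$, by Lemma A.1 for the centered function $\sigma^2-P_s^2-c_s^{*2}$.

In the second term, the noise contributes negligibly. By Lemma D.1, the part coming from $\psi$ has second moment $O_\prec(\tau_p^2\operatorname{Tr}\mathcal K/N)$. For contexts, this holds conditionally on $(s,b)$. Lemma A.1 then bounds the second term by $O_\prec(\tau_p+\delta)$.

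Lemma B.1 now gives
$$\hat\chi-\chi\prec\delta+\tau_p,\qquad\hat\Lambda(D)-\Lambda(D)\prec N(\delta+\tau_p).$$
Apply (S8) to both models, with the same $\tilde\chi$ and with $\tau=(\varrho+\tau_p)^{1/2}$. Together with Lemma 4.6, this gives the stated bound.

In the special case, $\delta=O(d^{-\min\{\kappa,1/2\}})$. For $m\ge\max\{2,\lfloor1/\kappa\rfloor\}$ we have $(2m+2)\min\{\kappa,1/2\}>2$, while $\lambda\gtrsim d^{-2}$. ∎

## E Sharpness

Write $\sigma_j=\mathbb E\sigma^{(j)}(Z)$. The Fourier transform of $\operatorname{sech}^2$ is positive. By Plancherel, $\mathbb E f^{(2j)}(Z)$ has strict sign $(-1)^j$ whenever $f$ is a dilation of $\operatorname{sech}^2$. Hence all even $\sigma_j$ are nonzero for softplus, and all odd $\sigma_j$ are nonzero for $\tanh$.

Write $V=\bar\eta U$ with $\bar\eta=\eta/k$, and let $H_j$ be the probabilist's Hermite polynomials. Gaussian integration by parts in $a$ gives
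$$T\big(\bar\eta^{-j}H_j(a)\big)=\mathbb E_\omega\big[\sigma^{(j)}(z)\langle U(g),u\rangle^j\big]. \tag{S11}$$
For isotropic inputs, $\langle\tilde u,u\rangle\prec d^{-1/2}$. Marcinkiewicz–Zygmund then gives
$$\langle U(g),u\rangle=t\,\mathbb E_{\tilde h}\big[\tilde y\,\sigma'(\langle g,\tilde u\rangle)\langle\tilde u,u\rangle\big]+O_\prec(d^{-1/2}). \tag{S12}$$

### E.1 Proof of Theorem 4.9(i)

Let $m=p^\star/2$, $\ell=d$ and $k=n$. Fix $0<\pi_0<\dots<\pi_m<1$. Define $\varsigma_s,M_s>0$ by
$$\varsigma_sM_s^2=\pi_s,\qquad\varsigma_s^2M_s=1-\pi_s.$$
Source $s\in\{0,\dots,m\}$ has $\Sigma_s=\varsigma_sI$, noise level $\Delta$, and the constant target $\bar y_s=(-1)^s\sqrt{M_s-\Delta^2}$. On every source $\mathbb E\|xb^\top\|_F^2=d+O(1)$, so we may take $r_s=1$. Fix $\rho$ with enough weight on source $0$ that $\bar M=\sum_s\rho_s\bar y_s\pi_s>0$ for all small $\Delta$.

Put $X=\|u_H\|^2$ and $Y=\|u_L\|^2$. Here $b_L=\sqrt{\varsigma_sb_H/d}\,\gamma$, where $\gamma$ is standard Gaussian and $\gamma,b_H,x$ are independent. So on source $s$, the vector $\sqrt d\,(X-\pi_s,\,Y-1+\pi_s)$ converges, with all moments, to a centered nondegenerate Gaussian.

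*The polynomial model.* For $p<2m$, its prediction is a polynomial in $u$ of degree at most $2m-1$, plus independent centered noise. Average this polynomial over independent orthogonal transformations of $x$ and $b_L$. These preserve the law of $u$ on each source, so averaging does not increase the error. By invariance, the average is $Q(X,Y)$ for a polynomial $Q$ of degree at most $m-1$.

The polynomial $\pi\mapsto Q(\pi,1-\pi)$ cannot strictly alternate in sign at $m+1$ points. Hence $|Q(\pi_s,1-\pi_s)-\bar y_s|\ge|\bar y_s|$ for some $s$.

For polynomials of degree at most $m-1$, evaluation at the mean of a nondegenerate Gaussian is bounded by $C_m$ times the $L^2$ norm. By convergence of moments, the same holds for $(X,Y)$ when $d$ is large. Thus $\hat{\mathcal E}_p\ge c_0$, where $c_0>0$ depends neither on small $\Delta$ nor on $n/d^2$.

*The Transformer.* For $D=1$ we have $\|G\mathbf y\|^2=Q_y$. Lemmas C.2 and C.3 and formula (2) give, for every $w$ of polynomial norm,
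$$\sum_s\rho_s\mathcal E_s\le(1+K)^3\big(\mathbb E(y-Tw)^2+\lambda\|w\|^2\big)+o_P(1). \tag{S13}$$
Here $K=1+\mathbb E\sigma(Z)^2$ is an absolute constant. For $j\le m$, we construct $w_j$ with $\|w_j\|^2\le Cd^2$ such that $Tw_j$ converges in $L^2$ to a polynomial in $\pi_s$ of degree exactly $j$.

*Case $\kappa>1/2$.* Then $m=2$, and we take $\eta=0$. Let $R_\upsilon(g_H)$ be the density ratio of $\mathcal N(0,\upsilon I_d)$ to $\mathcal N(0,I_d)$. Put $w_j=\partial_\upsilon^jR_\upsilon|_{\upsilon=1}$. Since
$$\mathbb E[R_\upsilon R_{\upsilon'}]=\big(1-(\upsilon-1)(\upsilon'-1)\big)^{-d/2},$$
we have $\|w_j\|^2=O(d^j)$. Moreover,
$$Tw_j=\partial_\upsilon^j\,\mathbb E_Z\sigma(\sqrt{\upsilon X+Y}\,Z)\big|_{\upsilon=1}\longrightarrow(\pi_s/2)^j\sigma_{2j}.$$

*Case $\kappa\le1/2$.* Take $\bar\eta=d^{-1/m}$, so that $\eta=O(d^{2-\kappa})$. Put $w_j=\bar\eta^{-j}H_j(a)$. By Stein's formula in $\tilde x$, the main term of (S12) is
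$$\sigma_2\,\mathbb E_{\tilde h}\big[\bar y_{\tilde s}\varsigma_{\tilde s}\langle\tilde b,b\rangle\,x^\top g\tilde b\big]/\sqrt t+O_\prec(d^{-1/2}).$$
We have $\langle\tilde b,b\rangle=M_{\tilde s}b_H+O_\prec(d^{-1/2})$ and $\mathbb E[\tilde b\mid\tilde s]=(0,M_{\tilde s})$. Therefore
$$\langle U(g),u\rangle=\sigma_2\bar M\langle g_H,u_H\rangle+O_\prec(d^{-1/2}).$$
In the limit, $\langle g_H,u_H\rangle$ has variance $\pi_s$ and covariance $\pi_s$ with $z$. By (S11) and Wick's formula,
$$Tw_j\longrightarrow(\sigma_2\bar M)^j\sum_{i\le j/2}\frac{j!}{2^i\,i!\,(j-2i)!}\,\sigma_{2j-2i}\,\pi_s^{\,j-i}.$$
This polynomial has degree exactly $j$.

In both cases, a fixed linear combination of the $w_j$ interpolates $(\bar y_s)_s$ in the limit. Then (S13) gives $\mathcal E\le C\Delta^2+C_\Delta d^2/n+o_P(1)$. Choose $\Delta$ small and then $n/d^2$ large, so that the bound is below $c_0/2$. Lemma 4.6 transfers the conclusion to the true law. ∎

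### E.2 Proof of Theorem 4.9(ii)

Given $(\theta,b)$, the polynomial model predicts a polynomial of degree at most $p$ in $x$, plus independent noise. This proves the lower bound. A nonlinear Lipschitz function is not a polynomial, so $\phi_{>p}\ne0$.

For the upper bound, fix the first layer and add one context. Since $|\tanh|\le1$, (S5) gives $1/G_{ii}\le1+1/(n\lambda)$ for every context. Exchangeability and $\|G\mathbf y\|^2=Q_y$ yield
$$\mathbb E[\mathcal E\mid\text{first layer}]\le\big(1+\tfrac1{n\lambda}\big)^2\inf_{w\in\mathbb R^k}\big\{\mathbb E(y-\hat y_w)^2+\lambda\|w\|^2\big\}.$$
The infimum is at least $\Delta^2$. Taking $w_i=w(\omega_i)/\sqrt k$ bounds its expectation over the neurons by
$$\Delta^2+\|Tw-\phi(\theta^\top x)\|^2+(\lambda+1/k)\|w\|^2.$$
By Lemma 4.6, it suffices to approximate $\phi(\theta^\top x)$ arbitrarily well by $Tw$ with $\|w\|=d^{o(1)}$.

Let $c=\mathbb E[Z\phi(Z)]$. Stein's formula gives
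$$\mathbb E_x[\phi(\theta^\top x)\sigma'(z_0)\,x]=\mathbb E_x[\phi'\sigma']\,\theta+\mathbb E_x[\phi\,\sigma'']\,\zeta_0. \tag{S14}$$
Since $\langle\theta,\zeta_0\rangle\prec d^{-1/2}$, the two coefficients are $c\sigma_1+O_\prec(d^{-1/2})$ and $O_\prec(d^{-1/2})$. Substituting into (S12) gives
$$\langle U(g),u\rangle=c^2\sigma_1\,b_L^\top\,\mathbb E[\tilde\theta\tilde\theta^\top]\,x+O_\prec(d^{-1/2}).$$
The task $\theta$ concentrates near $\pm\gamma$. By (S1), it follows that $\langle U(g),u\rangle-c^3\sigma_1\theta^\top x\to0$ in every $L^q$.

Pass to a subsequence along which $\bar\eta$ converges. Suppose first that the limit is zero. Then (S11) produces every odd power of $\theta^\top x$ with $\|w\|=d^{o(1)}$. These powers span a dense subspace of the odd functions in Gaussian $L^2$.

Suppose instead that the limit is positive. For fixed $w(a)$,
$$Tw\to\mathbb E_a[w(a)\bar\sigma(c'a\,\theta^\top x)],\qquad\bar\sigma(o)=\mathbb E\sigma(o+Z),$$
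with $c'\ne0$. An odd $f$ orthogonal to all these limits satisfies $\mathbb E[f(Z)\bar\sigma(aZ)]=0$ for every $a$. Differentiating at $a=0$ shows that $f$ is orthogonal to all odd powers, so $f=0$. The limits are therefore dense in this case too. ∎

## F Closed form at the critical step size

Here $\delta=d^{-1/2}$, and $\psi(z)=\sigma(z)-\mu_sz$ is the remainder for $p=2$. Let $\mathbf e=[I_d,0]/\sqrt d$. Rotation invariance and (S1) give $t/d=\bar t+O_\prec(\delta)$ and
$$\mathbb E[yu\mid s]=\frac{c_s^2}{\sqrt{dt}}\,\mathbf e,\qquad C_s:=\mathbb E[u\otimes u\mid s]=\frac{l_s+o(1)}{d^2}I_L\oplus\frac{\pi_s+o(1)}{d}I_H. \tag{S15}$$

### F.1 The gradient

In this subsection the first batch is random. Write $V=V_{\rm pop}+V_{\rm fl}$, where $V_{\rm pop}(g)$ is the mean over the batch.

Since $\sigma$ is odd, the two coefficients in (S14) are
$$c_s\mu_s+O_\prec(\delta)\qquad\text{and}\qquad c_s\,\mathbb E\sigma'''(r_sZ)\,\langle\theta,\zeta_0\rangle+O_\prec(\delta^2).$$
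To obtain $V_{\rm pop}$, we multiply (S14) by $\bar\eta\sqrt t\,b^\top$ and average. For an error $\Xi\prec\delta$ in the first coefficient,
$$\|\mathbb E_h[\Xi\,\theta b^\top]\|^2=\mathbb E_{h,h'}[\Xi\Xi'\langle\theta,\theta'\rangle\langle b,b'\rangle]\prec\delta^3.$$
For two contexts and one neuron, Wick's formula gives
$$\mathbb E_g[\langle\theta,\zeta_0\rangle\langle\theta',\zeta_0'\rangle\langle\zeta_0,\zeta_0'\rangle]=t^{-2}\langle\theta,\theta'\rangle\big((d+1)\langle b,b'\rangle^2+\|b\|^2\|b'\|^2\big)\prec\delta^3.$$
By Gaussian hypercontractivity, $\|\mathbb E_h[\langle\theta,\zeta_0\rangle\zeta_0b^\top\mid s]\|\prec\delta^{3/2}$. Together with Marcinkiewicz–Zygmund, these bounds give
$$V_{\rm pop}=q_0\mathbf e+O_\prec(d^{-1/4}),\qquad\|V_{\rm fl}\|\prec1,\qquad\langle V_{\rm fl},o\rangle\prec\delta, \tag{S16}$$
for any $o$ independent of the batch with $\|o\|\prec1$. Since $V$ is linear in $\eta$, (S2) now proves the last assertion of the theorem.

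Next expand $\langle V_{\rm fl}(g)_L,V_{\rm fl}(g')_L\rangle$ as a double sum over the batch. The off-diagonal part is a degenerate U-statistic. Its $L^2$ norm is $O_\prec(\delta)$, because $\langle\tilde u_1,\tilde u_2\rangle\prec\delta$. The diagonal part equals
$$\frac{\bar\eta^2t^2}{n}\,\mathbb E_h\big[y^2\sigma'(z_0)\sigma'(z_0')\|u_L\|^2\big]+O_\prec(\delta)=q_L-q_0^2+O_\prec(\delta).$$
The last step uses that $\theta^\top x,z_0,z_0'$ are conditionally Gaussian with correlations $O_\prec(\delta)$.

Thus $\langle V(g)_L,V(g')_L\rangle-q_L$ has $L^2$ norm $O_\prec(d^{-1/4})$. The same holds for the $H$ block and $q_H$. Centering in $g$ and $g'$ is an orthogonal projection. So, with $\bar V=\mathbb E_gV$ and with probability tending to one,
$$\|\operatorname{Cov}_gV\|_F\le d^{-1/5},\qquad\big(\langle\mathbf e,\bar V\rangle,\|\bar V_L\|^2,\|\bar V_H\|^2\big)=(q_0,q_L,q_H)+o(1). \tag{S17}$$

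Let $\bar z,\bar\zeta$ be defined with $\bar V$ in place of $V(g)$. We have
$$\|\zeta\|^2-\|\zeta_0\|^2=2a\langle V(g),gbb^\top\rangle/t+O_\prec(\delta^2),\qquad\|gbb^\top\|/t\prec\delta.$$
Use (S16), and note that $\langle o,gbb^\top\rangle\prec1$ for bounded $o$ independent of $g$. This gives
$$\|\zeta\|^2-\|\bar\zeta\|^2\prec\delta d^{-1/4}. \tag{S18}$$
We now condition on a batch for which these estimates hold.

### F.2 The nonlinear remainder

Let $\bar T_\psi$ have kernel $\psi(\bar z)$. Lemma D.1 gives $\|T_\psi\|,\|\bar T_\psi\|\prec1/d$. We need two refinements. The first is
$$\|T_\psi-\bar T_\psi\|\prec d^{-11/10}. \tag{S19}$$

To prove it, put $\zeta^\circ=\zeta-\bar\zeta$. By (S17), $\|\mathbb E_\omega\zeta^\circ\otimes\zeta^\circ\|_F\prec\delta^2d^{-1/5}$. Expand the difference as in (S9). Only odd $q$ occur, and we bound the norm of each part.

- The terms with $q\ge5$ contribute $O_\prec(\delta^{5/2})$.
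- For $q=3$, replacing both coefficients by $\psi_3(r_s^2)$ costs $O_\prec(\delta^3)$, by (S10). The difference $\zeta^{\otimes3}-\bar\zeta^{\otimes3}$ is a sum of three tensors, each with one factor $\zeta^\circ$. Each contributes a squared norm $O_\prec(\delta^2\|\langle\zeta^\circ,\zeta^{\circ\prime}\rangle\|_{L^2})=O_\prec(\delta^4d^{-1/5})$.
- For $q=1$, the difference is $\psi_1(\|\zeta\|^2)\zeta^\circ+(\psi_1(\|\zeta\|^2)-\psi_1(\|\bar\zeta\|^2))\bar\zeta$. The first term contributes $O_\prec(\delta^2d^{-1/10})$. By (S18) and (S10), the second contributes $O_\prec(\delta^2d^{-1/4})$.

This proves (S19).

Call $f(h)$ *even* if it is invariant under negating $\theta$ and all inputs. This map preserves the law of $h$, fixes $y$ and $u_L$, and negates $u_H$. The second refinement is
$$\|\bar T_\psi^*f\|\prec d^{-5/4}\|f\|\qquad\text{for even }f. \tag{S20}$$

We work on one source. Write $\bar z=\langle(g,a),\bar u\rangle$ with $\bar u=(u,\langle\bar V,u\rangle)$. Then (S9) holds with the two sides exchanged and $\bar u$ in place of $\zeta$. The terms with $q\ge5$ again contribute $O_\prec(\delta^{5/2})$.

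For $q=1,3$, we may replace $\bar u$ by $u$. Indeed, $u\mapsto\bar u$ is a bounded linear map and $\|\bar u\|^2-\|u\|^2\prec\delta^2$, so this costs a constant factor and $O_\prec(\delta^{5/2})$.

The components $u_H$ and $u_H^{\otimes3}$ integrate to zero by symmetry. The component $\psi_1u_L$ contributes $O_\prec(\delta/d)$, by (S15). The rest of the cubic term has the product kernel
$$(\langle x,x'\rangle/t)^3\,\big(\langle b,b'\rangle^3-b_H^3b_H'^3\big).$$
The first factor has operator norm $O_\prec(\delta^4)$, by the proof of (S10). The second has norm $O_\prec(\delta)$, since $\langle b_L,b_L'\rangle\prec\delta$. As $x$ and $b$ are independent, (S20) follows.

### F.3 The weights

Put $\chi_\Omega=\lambda_*/\lambda_0$ and $\Gamma_s=\nu_s^2/\lambda_*+\mu_s^2l_s/(\lambda_*+L)$. System (3) reads
$$\chi_s=D_s+\Gamma_s,\qquad\chi_\Omega=1+\frac{n}{k\lambda_0}\Big(\sum_s\frac{\rho_s\nu_s^2}{\chi_s}+\frac{L\lambda_*}{\alpha(L+\lambda_*)}\Big).$$
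The contraction argument of Lemma B.1 applies to this system. It gives a unique solution, which is smooth in the parameters by the implicit function theorem.

Let $\tilde\chi$ take these values on the cells. Let $D$ equal $D_s$ on $\mathcal X_s$ and $1$ on $\Omega$. We show that $\tilde\chi$ satisfies (1) up to $o(1)$ outside a negligible set.

*Concentration.* The quantity $\Gamma[\tilde\chi](v)^{1/2}$ is a Lipschitz function of $A_v$. For neurons, it concentrates by Lemma A.1. For contexts, rotation invariance and (S1) allow us to replace $b$, up to $O_\prec(\delta)$, by $(\sqrt{\bar tl_s/d}\,\gamma,M_s)$ with $\gamma$ standard Gaussian. The gradient in $\gamma$ is then $O_\prec(\delta)$, as is the gradient in $x$. So $\Gamma[\tilde\chi]$ is within $O_\prec(\delta)$ of its mean on each cell.

*Cell means.* Split $\mathcal A=\mathcal A_0+\mathcal R$ according to $\sigma=\mu_sz+\psi$. Let $\mathcal G,\mathcal G_0$ be the resolvents at $\tilde\chi$. The Hermite expansion gives $\mathbb E_h[\psi(z)\psi(z')]\prec\delta^3$. Hence, in Schatten norm,
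$$\|\mathcal R\|_{S_4}^4\prec N^2\delta^6,\qquad\text{so }\|\mathcal R\|_{S_4}=o(N^{1/4}).$$
The resolvent identity gives
$$\mathcal G\mathcal A=\mathcal G_0\mathcal A_0+(1-\mathcal G_0\mathcal A_0)\,\tilde\chi^{-1}\mathcal R\,(1-\mathcal G\mathcal A).$$
Both $\mathcal G\mathcal A$ and $\mathcal G_0\mathcal A_0$ have operator norm $O(1)$ and squared Hilbert–Schmidt norm $O(N)$. The latter also has rank $O(N)$. Hölder's inequality for Schatten norms therefore yields
$$\int_{\mathcal X_s}\Gamma[\tilde\chi]\,d\mathsf m=\|\tilde\chi^{1/2}\mathcal G\mathcal A1_s\|_{HS}^2=\|\tilde\chi^{1/2}\mathcal G_0\mathcal A_01_s\|_{HS}^2+\|\tilde\chi^{-1/2}\mathcal R1_s\|_{HS}^2+o(N).$$

The second term is $n\rho_s\nu_s^2/\lambda_*+o(N)$. To evaluate the first, set
$$S=I+\bar V\otimes\bar V,\qquad S_1=S+\operatorname{Cov}_gV,\qquad\bar C=n\sum_s\rho_s\mu_s^2C_s/\chi_s.$$
The covariance of $g+aV(g)$ is $S_1$. So the first term is
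$$n\rho_s\mu_s^2\operatorname{Tr}\big[C_s(\lambda_*S_1^{-1}+\bar C)^{-1}\big]=n\rho_s\frac{\mu_s^2l_s}{\lambda_*+L}+o(N).$$
Here we used (S15) and (S17). The rank-one part of $S$ changes the trace by $O(1/n)$, and the $H$ block contributes $O(d/n)$.

Thus the mean on $\mathcal X_s$ is $\Gamma_s+o(1)$. The two off-diagonal blocks of $\tilde\chi^{-1/2}\mathcal A\tilde\chi^{-1/2}$ have the same singular values. Therefore
$$\int_\Omega\Gamma[\tilde\chi]/\tilde\chi\,d\mathsf m=\int_{\mathcal X}\Gamma[\tilde\chi]/\tilde\chi\,d\mathsf m.$$
This identity and the second equation in (3) verify (1) on $\Omega$.

### F.4 The objective

By Lemma B.1, (2) and convex duality, $\Lambda(D)/n$ equals, up to $o(1)$,
$$\min_w\Big\{\mathbb E\frac{(y-Tw)^2}{\chi_s}+\frac{\lambda_*}n\|w\|^2\Big\}=\max_f\Big\{2\mathbb E[yf]-\mathbb E[\chi_sf^2]-\frac n{\lambda_*}\|T^*f\|^2\Big\}. \tag{S21}$$
We compare this with the linear problem
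$$\min_B\Big\{\mathbb E\frac{(y-\mu_s\langle B,u\rangle)^2}{\chi_s}+\frac{\lambda_*}n\langle B,S^{-1}B\rangle\Big\}. \tag{S22}$$
Its minimizer has $\|B\|=O(d)$. With $f=(y-\mu_s\langle B,u\rangle)/\chi_s$, the normal equation is $\mathbb E[f\mu_su]=\lambda_*S^{-1}B/n$. Its $H$ block and (S15) give $\|B_H\|=O(1)$. So $f$ is even up to an $L^2$ error $O(\delta)$.

*Lower bound.* By (S19) and (S20), $n\|T_\psi^*f\|^2\to0$. Also $\|S_1-S\|\to0$. The function $f$ is dual optimal for (S22), so inserting it into (S21) gives the value of (S22) up to $o(1)$.

*Upper bound.* Take $w=\langle S_1^{-1}B,g+aV(g)\rangle$. Then
$$Tw=\mu_s\langle B,u\rangle+T_\psi w,\qquad\|w\|^2=\langle B,S_1^{-1}B\rangle.$$
Let $\bar w=\langle S^{-1}B,g+a\bar V\rangle$. By (S17), $\|w-\bar w\|=O(d^{9/10})$. Stein's formula gives $\bar T_\psi\bar w=\psi_1(\|\bar u\|^2)\langle B,u\rangle$, which tends to zero in $L^2$. By (S19) and $\|T_\psi\|\prec1/d$, so does $T_\psi w$. Hence (S21) and (S22) agree up to $o(1)$.

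*Evaluation.* Setting $B_H=0$ changes (S22) by $o(1)$. By (S15), its value is then
$$\sum_s\frac{\rho_sM_s}{\chi_s}-\frac\alpha{\bar t}\Big(\sum_s\frac{\rho_s\mu_sc_s^2}{\chi_s}\Big)^2\Big\langle\mathbf e,\Big(L+\lambda_*-\frac{\lambda_*\bar V_L\otimes\bar V_L}{1+\|\bar V\|^2}\Big)^{-1}\mathbf e\Big\rangle+o(1).$$
The Sherman–Morrison formula and (S17) identify this with $\Psi(D)+o(1)$.

Finally, apply (S8) with the cellwise constant $\tilde\chi$ for $D=1$. Let $d\to\infty$ and then $\tau\to0$. Lemma 4.6 completes the proof of Theorem 4.10. ∎
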